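# The Limits of Best-First Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first beam search returns the output of beam search with fewer model calls, and its measured advantage grows with the beam size $k$. We determine how far this can go for left-to-right decoders that see a locally normalized model only through next-token calls and must be correct on every model. The answer depends on the surprisal $S$ of the output. On every model with $b$ tokens, at least $k((S-\ln k)/\ln b-1)$ calls are needed, and this is tight to within $3k$ on the uniform model. We then consider random models with output length $n$, i.i.d. next-token distributions, and a positive log-concave density of token surprisals. As $k,n\to\infty$, the optimal number of calls has a phase transition at $S=\ln k$. Above it, the best possible speed-up converges to an explicit function of $S/\ln k$. When $n/\ln k\to\infty$, the limit is 1, so ordinary beam search is asymptotically optimal. For large $k$, and $n$ sufficiently large in terms of $k$, this holds even against decoders that know the law of the model and need only succeed 1% of the time.

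## 1 Introduction

Beam search spends $k$ model calls on almost every position of its output. Meister, Vieira and Cotterell (2020) observed that some of these calls can be skipped without changing the result. On one translation task, their best-first beam search saves a factor of 1.2 at $k=5$ and a factor of 8.4 at $k=500$. Their analysis shows that it never makes more calls than beam search. It leaves open what determines the saving, and whether a better algorithm could make a large saving typical.

We study the minimum number of calls over all left-to-right decoders that reproduce beam search on every locally normalized model. A classical adversary argument shows that best-first beam search, with its pruning rule, attains this minimum on each model. Our main task is to evaluate the minimum.

The deciding comparison is between $\ln k$ and the surprisal $S$ of the output. On any model with $b$ tokens and length limit $n$, if $S\le\ln k$, the minimum is $e^S$ up to factors that depend only on $b$ and $n$. Beyond that point, each further $\ln b$ nats of surprisal force another $k$ calls (Theorem 3.4).

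For random models we obtain the exact asymptotics. We assume a fixed vocabulary, a fixed output length, i.i.d. next-token distributions, and a positive log-concave density of token surprisals. A broad range of Dirichlet models qualify. Let $k,n\to\infty$ with $S/\ln k\to r$. Theorem 5.6 gives three regimes:

- If $0<r<1$, the minimum is $k^{r+o(1)}$.
- If $1<r<\infty$, it is asymptotic to $k\ln k$ times an explicit positive constant.
- If $r=\infty$, it is $(1-o(1))\,nk$, the cost of ordinary beam search.

On these models, then, large speed-ups are confined to outputs whose length is logarithmic in the beam size. The last two lower bounds also apply to decoders that only guarantee a log-probability within $o(n)$ of that of beam search. When $k$ is large and $n$ is sufficiently large in terms of $k$, the last bound needs no worst-case guarantee at all (Theorem 6.3).

The difficulty is that a call can be skipped whenever the pruning cutoff later moves backward past it, even by a small amount. Knowing the average speed of the cutoff is therefore not enough, and we must control its individual steps.

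## 2 Sequence Decoding

**Notation.** Fix a vocabulary of $b\ge2$ tokens, a beam size $k\ge2$ and a length limit $n$. A *model* assigns a next-token distribution $p(\cdot\mid u)$ to each string $u$. A *hypothesis* is a string of positive probability. If the vocabulary contains EOS, a hypothesis ending in it is *finished*, and it is padded with EOS with probability 1.

**Scoring.** The *cost*, or surprisal, of $u$ is $c(u)=-\ln p(u)$. We write $u\prec v$, and say that $u$ *precedes* $v$, if $c(u)<c(v)$. Ties are broken lexicographically, with a prefix before its extensions. Thus every hypothesis precedes its children.

**Beam search.** The beam $B_0$ contains the empty string. The *candidates* at level $t+1$ are the children of the members of $B_t$. The beam $B_{t+1}$ consists of the first $k$ candidates, or all of them if there are fewer. A beam with $k$ members is *full*. The *cutoff* $z_t$ is the cost of the last member of $B_t$ if $B_t$ is full, and $\infty$ otherwise.

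The output $y^*$ is the first member of $B_n$, and $S=c(y^*)$. We write $S_{\min}\le S$ for the least cost of any hypothesis of length $n$.

**Definition 2.1.** *Decoder.* A *call* on $u$ returns $p(\cdot\mid u)$. A decoder is a possibly randomized algorithm that accesses the model only through calls, and calls a hypothesis only after calling its parent. It returns a hypothesis of length $n$ whose unfinished proper prefixes it has all called. Its memory and other computation are unrestricted.

**Best-first beam search.** This decoder keeps a queue ordered by $\prec$, initially holding the empty string. It discards a popped hypothesis $u$ if it has already accepted $k$ hypotheses of some one length $s\ge|u|$. Otherwise it accepts $u$. It stops if $|u|=n$, and else pushes the children of $u$, which costs a call unless $u$ is finished. The case $s>|u|$ is the pruning rule of Meister et al. (2020, Theorem 4.4).

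## 3 Essential Calls

### 3.1 Optimality

**Definition 3.1.** *Essential hypothesis.* A hypothesis $u\in B_t$ is *live* if $u\preceq y^*$ and no beam $B_s$ with $t<s\le n$ has $k$ members that precede $u$. It is *essential* if it is live, unfinished and shorter than $n$. Let $N$ be the number of essential hypotheses, and $N(x)$ the number of those with cost below $x$.

**Lemma 3.1.** *Let $u$ be live with $|u|<n$. Change the model at $u$ and its extensions so that a single continuation of $u$ has probability 1. Then the output of beam search extends $u$.*

*Proof.* The survival of a candidate depends only on the candidates that precede it, and their parents also precede it. No extension of $u$ precedes $u$. By induction on the level, the beam members that precede $u$ are the same in both models.

The continuation of $u$ of length $s$ has cost $c(u)$. Another hypothesis of length $s$ precedes it exactly when that hypothesis precedes $u$. Since $u$ is live, there are fewer than $k$ such candidates at each level and none at level $n$. So the continuation survives and is returned. ∎

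A finished hypothesis already has a single continuation, so a live finished hypothesis has cost $S$. Hence **every live hypothesis of cost below $S$ is essential**.

**Lemma 3.2.** *Best-first beam search returns $y^*$ and calls exactly the essential hypotheses.*

*Proof.* Pops occur in increasing order. We show by induction that a popped hypothesis $u$ is accepted exactly when it is live. Prefixes of live hypotheses are live, and $y^*$ is live. So when $u$ is popped, every live hypothesis preceding it has been accepted, and $u\preceq y^*$. The parent of $u$ is live, so $u$ is a candidate. Therefore $u$ is live exactly when no $B_s$ with $|u|\le s\le n$ has $k$ members preceding $u$.

*Case 1:* There is no such beam. Accepted hypotheses lie in the beams, so $u$ is accepted.

*Case 2:* There is such a beam. Choose the one whose last member comes first. Its $k$ members are live and precede $u$, so they have been accepted and $u$ is discarded. ∎

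**Theorem 3.3.** *A decoder that returns $y^*$ with probability at least $\delta$ on every model makes at least $\delta N$ calls in expectation on every model. If it only guarantees, with probability at least $\delta$, an output of cost at most $S+\sigma$, where $\sigma\ge0$, the bound is $\delta N(S_{\min}-\sigma)$.*

*Proof.* Let $u$ be essential, and in the second case let $c(u)<S_{\min}-\sigma$. In the changed model of Lemma 3.1, every acceptable output extends $u$. So the decoder calls $u$ there with probability at least $\delta$. Its runs on the two models agree until $u$ is called, so the same holds on the original model. Now sum over $u$. ∎

Thus $N$ is the minimum number of calls for a decoder that always reproduces beam search.

### 3.2 A Bound for Every Model

**Theorem 3.4.** *Every model satisfies*
$$k\left(\frac{S-\ln k}{\ln b}-1\right)\le N\le ne^S .$$
*If $S\le\ln k$, then also $N\ge(e^S-1)/(b-1)$. On the uniform model without EOS, with $b^n\ge k$, the displayed lower bound is within $3k$ of $N$.*

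*Proof.* Essential hypotheses have probability at least $e^{-S}$, so there are at most $e^S$ of each length. For the lower bounds we may assume $S>0$.

Let $\ell_s$ be the last member of a full beam $B_s$, and put $t_0=0$. Among the full levels $s\in(t_{j-1},n]$ with $z_s<S$, let $t_j$ be the one whose $\ell_s$ comes first. Continue until no such level remains, obtaining $t_1<\dots<t_R$. Define:

- for $j\le R$, the set $A_j$ of beam members at levels in $[t_{j-1},t_j)$ that precede $\ell_{t_j}$;
- the set $A_{R+1}$ of beam members at levels in $[t_R,n]$ with cost below $S$.

By the choice of the $t_j$, these disjoint sets consist of essential hypotheses. Each $A_j$ is a forest whose roots are all the members of $B_{t_{j-1}}$.

Let $M_j$ be the total probability of $B_{t_j}$ for $j\le R$, and put $M_{R+1}=ke^{-S}$. Call the children of members of $A_j$ that lie outside $A_j$ its *leaves*. There are at most $|B_{t_{j-1}}|+(b-1)|A_j|$ leaves. By normalization, their total probability is $M_{j-1}$.

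For $j\le R$, the leaves include the $k$ members of $B_{t_j}$, whose average probability is $M_j/k$. Any other leaf is either a beam member that follows $\ell_{t_j}$, or a pruned candidate that follows some $\ell_s\succeq\ell_{t_j}$. Its probability is therefore at most $M_j/k$. For $j=R+1$, every leaf has cost at least $S$. In both cases,
$$\frac{M_{j-1}}{M_j}\le\frac{|B_{t_{j-1}}|+(b-1)|A_j|}{k}\le b^{\max\{1,\,|A_j|/k\}},$$
where the last step is Bernoulli's inequality. Since $|A_j|\ge k$ for $j\ge2$, multiplying these inequalities gives $e^S/k\le b^{1+N/k}$.

Every cutoff is at least $\ln k$. So $S\le\ln k$ implies $R=0$, and the first inequality above becomes $e^S\le1+(b-1)|A_1|$.

On the uniform model, $S=n\ln b$ and $N\le\sum_{t<n}\min\{k,b^t\}\le k(n-\log_bk+2)$. ∎

Whenever $S>\ln(kb)$, the speed-up of an exact decoder over beam search is therefore at most $n\ln b/(S-\ln(kb))$.

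## 4 Random Models

**Definition 4.1.** *Log-concave random model.* The vocabulary has $b$ tokens and no EOS. Each string draws its next-token distribution independently from one fixed law. The surprisal $X$ of a uniformly chosen token has a density $f$ that is positive and log-concave on $(0,\infty)$.

The symmetric Dirichlet law with parameter $\alpha\ge1/(b-1)$ is an example, since it has $f(x)\propto e^{-\alpha x}(1-e^{-x})^{(b-1)\alpha-1}$.

We fix such a model from now on, and all constants may depend on its law. Put $K=\ln k$ and $m=\lceil\log_bk\rceil$. The beams are defined for all $t$, independently of $n$, and are full for $t\ge m$. "With high probability" (w.h.p.) means with probability tending to 1.

**Rates.** For $\beta>0$, define
$$\psi(\beta)=\ln\big(b\,\mathbb E e^{-\beta X}\big),\qquad a(\beta)=-\psi'(\beta),\qquad I(\beta)=\psi(\beta)+\beta a(\beta).$$
The function $\psi$ is strictly convex and decreasing, with $\psi(1)=0$. Hence $a$ and $I$ are strictly decreasing, and $I<\ln b$. The number $H=a(1)=I(1)$ is the expected next-token entropy.

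Since $f$ is positive near 0, $\psi(\beta)/\beta\to0$ as $\beta\to\infty$. So $-\psi(\beta)/\beta$, whose derivative is $I(\beta)/\beta^2$, has a maximum $\gamma>0$ at a unique $\beta_*>1$. At this point $I(\beta_*)=0$ and $a(\beta_*)=\gamma<H$.

We also have $(I/a)'=\psi\psi''/a^2$, which is negative for $\beta>1$. Thus for each $r\in(1,\infty)$ there is a unique $\beta_r\in(1,\beta_*)$ with
$$a(\beta_r)/I(\beta_r)=r, \tag{1}$$
and $\beta_r$ increases continuously from 1 to $\beta_*$ as $r$ grows.

**Tilting.** The *$\beta$-walk* has i.i.d. steps with density $bf(y)e^{-\beta y-\psi(\beta)}$. Its steps have mean $a(\beta)$ and exponential tails. Give each string $u$ of length $t$ the weight $e^{-\beta c(u)-t\psi(\beta)}$. By linearity of expectation, the expected weight of the strings whose prefix costs satisfy a given condition equals the probability that the $\beta$-walk satisfies it. In particular,
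$$\mathbb E\,\#\{u:|u|=t,\ c(u)\le x\}\le e^{t\psi(\beta)+\beta x}. \tag{2}$$
Taking $\beta=\beta_*$ gives
$$\Pr(S_{\min}\le\gamma n-\sqrt n)\le e^{-\beta_*\sqrt n}. \tag{3}$$

We use the following case of the theorem of Biggins (1977). *If $I(\beta)>0$, the total weight of the strings of length $t$ converges almost surely to a strictly positive limit.* The moment and survival conditions of that theorem hold here because the total weight at length 1 is bounded and every string has $b$ children.

**The beam profile.** Let $F_t(x)=\frac1k\#\{u\in B_t:c(u)\le x\}$, and define
$$(LG)(x)=b\int_0^\infty G(x-y)f(y)\,dy .$$
Write the number of candidates at level $t+1$ with cost at most $x$ as $k(LF_t(x)+\xi_t(x))$. The noise $\xi_t(x)$ has mean zero given $B_t$ and its costs, and
$$F_{t+1}=\min\{1,\ LF_t+\xi_t\}. \tag{4}$$
A log-concave density is bounded, so $LF_t$ is Lipschitz with constant $b\|f\|_\infty$.

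**Lemma 4.1.** *For all $t$, $x$, $\beta>0$ and $q\in[\frac12,1]$,*
$$\mathbb E\|\xi_t\|_\infty\le2bk^{-1/4}\qquad\text{and}\qquad k\,\mathbb E|\xi_t(x)|\le b\,e^{q((t+1)\psi(\beta)+\beta x)} .$$

*Proof.* Given $B_t$ and its costs, the candidate count is a sum of independent variables in $[0,b]$. Its variance is at most $b$ times its mean, so $\xi_t(x)$ has conditional standard deviation at most $b/\sqrt k$.

The functions $LF_t$ and $LF_t+\xi_t$ are nondecreasing and have the same limits at $\pm\infty$. Compare them at $J-1$ points that divide the range of $LF_t$ equally. This gives $\mathbb E\|\xi_t\|_\infty\le b/J+(J-1)b/\sqrt k$. Take $J=\lceil k^{1/4}\rceil$.

For the second bound, let $\mu$ be the unconditional mean of the candidate count. Then $k\,\mathbb E|\xi_t(x)|\le\min\{2\mu,\sqrt{b\mu}\}\le b\mu^q$, and (2) bounds $\mu$. ∎

## 5 Algorithm Analysis

We first locate the cutoff to within $o(K)$. We then control its backward movements, with one argument for $n=O(K)$ and another for longer outputs. Throughout this section, $k\to\infty$.

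### 5.1 Outputs of Logarithmic Length

**Lemma 5.1.** *Fix $\beta\in(0,\beta_*)$. If $t/K\to1/I(\beta)$, then $z_t/K\to a(\beta)/I(\beta)$ in probability. If $n/K$ has a positive finite limit, then $S/n\to\gamma$ in probability.*

*Proof.* Write $a=a(\beta)$ and $I=I(\beta)$. By (2), Markov's inequality and a union bound, w.h.p.
$$z_s\ge\frac{K-s\psi(\beta)}\beta-\sqrt K=sa+\frac{K-sI}\beta-\sqrt K \tag{5}$$
for all $s\le2K/I$. This gives the lower bound on $z_t$.

Now suppose that $t'/K$ converges to a point of $(0,1/I)$. Call a string of length $t'$ *straight* if, for each $s$, its prefix of length $s$ has cost within $K^{2/3}$ of $sa$. By (5), w.h.p. every straight string belongs to $B_{t'}$.

By Kolmogorov's inequality for the $\beta$-walk, the strings that are not straight have expected weight $O(K^{-1/3})$. Each straight string has weight at most $e^{-t'I+\beta K^{2/3}}$. So Biggins's theorem shows that w.h.p.
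$$F_{t'}(t'a+K^{2/3})\ge e^{t'I-K-o(K)}. \tag{6}$$

Apply this with $t'=t-j$, where $j=\lceil\varepsilon K\rceil$ and $0<\varepsilon I<1/5$. Since $I<\ln b$, we can choose $C$, independently of $\varepsilon$, with $\rho=b\Pr(X\le C)>e^I$. By (4) and Lemma 4.1, w.h.p.
$$F_{s+1}(x+C)\ge\min\{1,\ \rho F_s(x)-k^{-1/5}\}$$
for all $s\le t$ and all $x$.

The bound in (6) is $e^{-jI-o(K)}$, which is much larger than $k^{-1/5}$. Each step therefore multiplies it by a fixed factor greater than $e^I$, until it reaches 1. It does so within $j$ steps. Hence $z_t\le ta+C\varepsilon K+o(K)$, and $\varepsilon$ can be arbitrarily small.

For the second claim, take $\beta$ so close to $\beta_*$ that (6) applies with $t'=n$. Then w.h.p. $S\le a(\beta)n+o(n)$. Let $\beta\uparrow\beta_*$, and use (3) for the lower bound. ∎

Backward movement of the cutoff requires the profile to rise somewhere. We measure this by $\Delta_s=(F_{s+1}-F_s)_+$. The next lemma shows that $\Delta_s$ is small before pruning begins and that pruning does not amplify it.

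**Lemma 5.2.** *Fix $\beta\in(1,\beta_*)$. There is $\lambda>0$ such that, for all large $k$, all $s\ge m$ and all $x$,*
$$\mathbb E\Delta_s(x)\le k^{-1-\lambda}e^{s\psi(\beta)+\beta x}.$$

*Proof.* For a random function $G$, put
$$\|G\|_{(s)}=\sup_x\ k\,e^{-s\psi(\beta)-\beta x}\,\mathbb E|G(x)| .$$
Then $\|LG\|_{(s+1)}\le\|G\|_{(s)}$, and $\|F_s\|_{(s)}\le1$ by (2).

Choose $\beta'$ with $\beta<\beta'<\min\{2\beta,\beta_*\}$. Lemma 4.1, applied at $\beta'$ with $q=\beta/\beta'$, gives
$$\|\xi_s\|_{(s+1)}\le be^{-\kappa(s+1)},\qquad \kappa=\beta\left(\frac{\psi(\beta)}\beta-\frac{\psi(\beta')}{\beta'}\right)>0 .$$
The map $\min\{1,\cdot\}$ is nondecreasing and 1-Lipschitz. So (4) gives $\Delta_s\le L\Delta_{s-1}+|\xi_s|+|\xi_{s-1}|$, and hence
$$\|\Delta_s\|_{(s)}\le\|\Delta_{s-1}\|_{(s-1)}+O(e^{-\kappa s}).$$
Let $T=\lfloor(\log_bk-1)/2\rfloor$. It remains to show that $\|\Delta_{2T}\|_{(2T)}$ is exponentially small in $T$.

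Nothing is pruned through level $2T+1$. Thus $F_{2T+1}-F_{2T}$ equals $(L^{T+1}-L^T)F_T$ plus noise terms of total norm $O(e^{-\kappa T})$. The operator $L^T$ is convolution with $g_T=b^Tf^{*T}$. Since $F_T\ge0$,
$$\|\Delta_{2T}\|_{(2T)}\le\int_{E}g_{T+1}(y)e^{-\beta y-T\psi(\beta)}dy+O(e^{-\kappa T}), \tag{7}$$
where $E=\{y>0:g_{T+1}(y)>g_T(y)\}$.

Convolution preserves log-concavity. Therefore
$$\frac{g_{T+1}(y)}{g_T(y)}=b\int_0^\infty f(w)\frac{g_T(y-w)}{g_T(y)}\,dw$$
is nondecreasing in $y$, and $E$ is empty or a half-line unbounded above.

Fix $\beta''\in(1,\beta)$ and $\bar a\in(a(\beta),a(\beta''))$. Since $g_T<g_{T+1}$ on $E$, the $\beta''$-walk lies in $E$ at time $T$ with probability at most $e^{\psi(\beta'')}<1$. By the law of large numbers, $E\subseteq[T\bar a,\infty)$ for large $T$.

The integral in (7) is then at most the probability that the $\beta$-walk is at least $T\bar a$ at time $T+1$. By Chernoff's bound, this is exponentially small. ∎

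### 5.2 Long Outputs

Let $QG=\min\{1,LG\}$ be the recursion (4) without noise. Put $U_0=\mathbf 1_{[0,\infty)}$ and $U_T=Q^TU_0$, and let $w_T$ be the first point at which $U_T=1$. Since $f$ is positive, each $LU_T$ is continuous and increases strictly from 0 toward $b$ on $[0,\infty)$.

The next lemma is a form of the classical stretching lemma (§7).

**Lemma 5.3.** *Let $G:\mathbb R\to[0,1]$ be nondecreasing, and let $T\ge0$ and $h\in\mathbb R$. The function $D_T=Q^TG-U_T(\cdot-h)$ has no points $x<x'$ with $D_T(x)<0<D_T(x')$.*

*Proof.* We use induction on $T$. The function $D_0$ is nonnegative to the left of $h$ and nonpositive elsewhere.

Suppose the claim holds for $T$, and that $D_{T+1}(x)<0$. Then $LD_T(x)<0$, so $y_0=\inf\{y:D_T(y)<0\}$ lies in $[h,x)$. We have $D_T\ge0$ to the left of $y_0$ and $D_T\le0$ to its right.

For $x'>x$, put $\rho=f(x'-y_0)/f(x-y_0)>0$. Extend $f$ by zero to $(-\infty,0]$. By log-concavity, $f(x'-y)\le\rho f(x-y)$ for $y<y_0$, and the reverse inequality holds for $y>y_0$. Hence $LD_T(x')\le\rho\,LD_T(x)<0$, and so $D_{T+1}(x')\le0$. ∎

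**Lemma 5.4.** *For each $\varepsilon>0$, uniformly over $t\ge m$,*
$$\Pr(z_{t+1}-z_t>\gamma+\varepsilon)=O_\varepsilon(k^{-1/4}).$$

*Proof.* We first find one $T\ge1$ with $w_{T+1}-w_T<\gamma+\varepsilon$. Put $\gamma'=\gamma+\varepsilon/2$. Since $\inf_{\beta>0}(\psi(\beta)+\beta\gamma')>0$, Cramér's theorem gives a $j\ge1$ with
$$L^jU_0(j\gamma')=b^j\Pr(X_1+\dots+X_j\le j\gamma')\ge1,$$
where the $X_i$ are independent copies of $X$. Starting from $b^{-j}U_0$, the truncation in $Q$ is inactive for $j$ steps. Therefore
$$Q^j(b^{-j}U_0)\ge b^{-j}U_0(\cdot-j\gamma').$$
The map $Q$ is monotone and commutes with shifts, so $U_{ij}(ij\gamma')\ge b^{-j}$ for every $i$.

Choose $C$ with $b\Pr(X\le C)\ge3/2$, and $j'$ with $(3/2)^{j'}\ge b^j$. Then $w_{ij+j'}\le ij\gamma'+Cj'$. Letting $i\to\infty$ shows that the required $T$ exists.

For this $T$ we have $LU_T(w_T+\gamma+\varepsilon)>1$. By continuity there are $w<w_T$ and $\eta>0$ with
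$$U_T(w)<1-\eta,\qquad LU_T(w+\gamma+\varepsilon)\ge1+(b+1)\eta .$$
Take $k$ so large that $m\ge T$, and let $G=Q^TF_{t-T}$. By (4),
$$\|F_t-G\|_\infty\le\sum_{i=1}^Tb^{i-1}\|\xi_{t-i}\|_\infty .$$
By Lemma 4.1, both $\|F_t-G\|_\infty$ and $\|\xi_t\|_\infty$ are at most $\eta$, except with probability $O_\varepsilon(k^{-1/4})$.

Suppose they are, and put $h=z_t-w$. Then $G(z_t)\ge1-\eta>U_T(z_t-h)$. By Lemma 5.3, $G\ge U_T(\cdot-h)$ to the left of $z_t$. Since $F_t=1$ from $z_t$ onward, $F_t\ge U_T(\cdot-h)-\eta$ everywhere. Applying $L$ gives
$$(LF_t+\xi_t)(z_t+\gamma+\varepsilon)\ge1,$$
which means $z_{t+1}\le z_t+\gamma+\varepsilon$. ∎

The cutoff must travel about $\gamma n$ in $n$ steps, and it rarely gains much more than $\gamma$ in one step. This leaves little room for backward movement.

**Definition 5.1.** *Firm level.* Given $x\le S$, a level $t\in[m,n)$ is *firm* if $z_t+\gamma/2\le\min\{x,z_{t+1},\dots,z_n\}$.

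All $k$ beam members at a firm level are essential and have cost below $x$.

**Lemma 5.5.** *Let $n\ge m$. Let $W$ be the number of levels in $[m,n)$ that are not firm, and $V$ the number with $z_{t+1}-z_t>\gamma+\varepsilon$. Then*
$$\tfrac\gamma2W\le(\gamma+\varepsilon)n-x+\min_{m\le t\le n}z_t+V\ln b .$$

*Proof.* Put $\theta_t=\min\{x,z_t,\dots,z_n\}$. This sequence is nondecreasing, and $\theta_n=x$ because $z_n\ge S$. If $\theta_{t+1}>\theta_t$, then $\theta_t=z_t$, and the increment is at most $z_{t+1}-z_t$. A level is firm exactly when its increment is at least $\gamma/2$.

Every hypothesis has a next token of probability at least $1/b$, so $z_{t+1}-z_t\le\ln b$ always. Summing the increments gives
$$x-\theta_m\le(\gamma+\varepsilon)n-\tfrac\gamma2W+V\ln b. \qquad∎$$

### 5.3 The Optimal Number of Calls

**Theorem 5.6.** *Fix a log-concave random model. Let $k,n\to\infty$ with $\gamma n/\ln k\to r\in(0,\infty]$. Then $S/\ln k\to r$ in probability, and the following hold in probability.*

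1. *If $r<1$, then $N=k^{r+o(1)}$. If $r=1$, then $N=o(k\ln k)$.*
2. *If $1<r<\infty$, then, with $\beta_r$ as in (1),*
$$\frac N{k\ln k}\to\frac1{I(\beta_r)}-\frac1H .$$
3. *If $r=\infty$, then $N/(nk)\to1$.*

*Parts 2 and 3 also hold with $N(S_{\min}-\sigma)$ in place of $N$, for any deterministic $0\le\sigma=o(n)$.*

*Proof.* The claim about $S$ follows from Lemma 5.1 and (3). The case $r<1$ then follows from Theorem 3.4. For the lower bounds in parts 2 and 3, put $x_n=\gamma n-\sqrt n-\sigma$. By (3), it suffices to bound $N(x_n)$ from below on the event $x_n\le S$.

*Upper bound in part 2.* An essential hypothesis has cost at most $S$ and at most every later cutoff. Fix a small $\varepsilon>0$, and let $\delta>0$ be sufficiently small in terms of $\varepsilon$. By Lemma 5.1, w.h.p.
$$z_{\lceil K/H\rceil}\le(1+\delta)K\qquad\text{and}\qquad S\le(r+\delta)K .$$
Also $\lceil K/H\rceil\le n$ for large $k$, because $\gamma<H$.

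Consider a level $t\le(1/H-\varepsilon)K$. By (2), for $\beta<1$ the expected number of strings at this level with cost at most $(1+\delta)K$ is at most
$$k^{(1/H-\varepsilon)\psi(\beta)+\beta+\beta\delta}.$$
The function $(1/H-\varepsilon)\psi(\beta)+\beta$ has value 1 and derivative $\varepsilon H>0$ at $\beta=1$. So the exponent is below 1 for suitable $\beta<1$ and small $\delta$.

Now consider a level $t\ge(1/I(\beta_r)+\varepsilon)K$. By (1) and (2), the expected number of strings with cost at most $(r+\delta)K$ is at most $k^{1+\varepsilon\psi(\beta_r)+\beta_r\delta}$. This exponent is also below 1.

These two ranges together contribute $o(k)$ essential hypotheses w.h.p. Each remaining level contributes at most $k$, and letting $\varepsilon\to0$ gives the upper bound. For $r=1$, the same argument applies with any $r'>1$ in place of $r$, and we let $r'\downarrow1$.

*Lower bound in part 2.* Fix $\beta\in(1,\beta_r)$. Put $t=\lfloor K/I(\beta)\rfloor$ and $\zeta=a(\beta)/I(\beta)<r$. For large $k$ we have $m\le t<n$, because $I(\beta)<\ln b$ and $a(\beta)>\gamma$. Define
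$$\theta=\min_{t\le s\le n}z_s,\qquad D=\sum_{s\ge t}\Delta_s .$$
Then $F_s\le F_t+D$ for all $s\ge t$. So $1-F_t(x)\le D(x)$ whenever $x\ge\theta$.

Take $\lambda$ from Lemma 5.2, and choose $\delta>0$ with $\beta\delta<\lambda$ and $\zeta+\delta<r$. By Lemma 5.1, w.h.p. $\theta+1/K\le(\zeta+\delta)K<x_n$. Averaging over $x\in[\theta,\theta+1/K]$ then gives
$$1-F_t(\theta+1/K)\le K\int_{-\infty}^{(\zeta+\delta)K}D(x)\,dx .$$
We have $\psi(\beta)<0$ and $t\psi(\beta)+\beta\zeta K=K+O(1)$. By Lemma 5.2, the right side therefore has expectation $O(Kk^{\beta\delta-\lambda})=o(1)$. Moreover, by (4),
$$F_t(\theta+1/K)-F_t(\theta-1/K)\le2b\|f\|_\infty/K+2\|\xi_{t-1}\|_\infty .$$
Hence $F_t(\theta-1/K)\to1$ in probability. The members counted here have cost below $x_n$ and below every later cutoff, so they are essential.

We have shown that for each $\tau\in(1/H,\,1/I(\beta_r))$, the fraction of $B_{\lfloor\tau K\rfloor}$ counted by $N(x_n)$ tends to 1 in probability. Integrating over $\tau$ and using bounded convergence gives the lower bound.

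*Part 3.* Apply Lemma 5.5 with $x=x_n$. By Lemma 5.1, $\min_t z_t\le z_{\lceil K/H\rceil}=o(n)$ w.h.p. By Lemma 5.4, $V=o(n)$ w.h.p. So $W\le(2\varepsilon/\gamma+o(1))n$ for every fixed $\varepsilon>0$. Thus $(1-o(1))n$ levels are firm, and each contributes $k$ to $N(x_n)$. The bound $N\le nk$ always holds. ∎

Ordinary beam search makes $\sum_{t<n}\min\{k,b^t\}$ calls. Dividing by $N$ gives the following.

**Corollary 5.6.1.** *In the setting of Theorem 5.6 with $1<r<\infty$, the largest speed-up over beam search available to a decoder that always reproduces it converges in probability to*
$$\frac{r/\gamma-1/\ln b}{1/I(\beta_r)-1/H}.$$
*It diverges for $r=1$ and tends to 1 for $r=\infty$. Best-first beam search attains it.*

**An example.** Take $b=2$, with the probability of the first token uniform on $(0,1)$. Then $\psi(\beta)=\ln\frac2{1+\beta}$, $H=\frac12$ and $\gamma\approx0.232$.

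| $r=\lim S/\ln k$ | 1.015 | 1.06 | 1.28 | 1.85 | 4.40 | $\infty$ |
|---|---|---|---|---|---|---|
| $\beta_r$ | 1.25 | 1.5 | 2 | 2.5 | 3 | – |
| Optimal speed-up | 10.3 | 4.79 | 2.22 | 1.46 | 1.12 | 1 |

*Table 1: Values of the limit in Corollary 5.6.1. They are computed from the formula and are not measurements at finite $k$.*

In this limit, a tenfold saving requires $S$ to exceed $\ln k$ by less than 2%.

## 6 Decoders with Search Errors

Theorem 3.3 uses correctness on models that the random law would never produce. A heuristic decoder might give up that guarantee. We show that on sufficiently long outputs this does not help.

Choose $0<C_0<C_1$ such that, with positive probability, all $b$ token costs at a string lie in $[C_0,C_1]$. Put
$$\varepsilon_0=\min\{\gamma/4,\ C_0/2,\ 1/2\},\qquad \Lambda=\varepsilon_0+C_1m .$$

**Definition 6.1.** *Strong and exposed hypotheses.* A hypothesis $u$ is *$j$-strong* if some $j$-token continuation of $u$ adds cost at most $\varepsilon_0$, and every further $m$-token continuation of that string adds at most $C_1m$.

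A hypothesis $u$ of length $t$ is *$j$-exposed* if $u\in B_t$ and the extensions of the other members of $B_t$ satisfy two conditions:

- at each length $t+1,\dots,t+j$, fewer than $k$ have cost at most $c(u)+\varepsilon_0$;
- at length $t+j$, none has cost at most $c(u)+\Lambda$.

Being $j$-strong depends only on the distributions at $u$ and its extensions, and has a probability $\pi_j>0$ that does not depend on $u$. Being $j$-exposed depends only on the remaining distributions.

**Lemma 6.1.** *If $u\in B_t$ is $j$-strong and $j$-exposed, then every member of $B_{t+j+m}$ extends $u$.*

*Proof.* The cheap continuation carries more than half the probability of $u$. So its prefixes precede all other extensions of $u$ of the same length. By the first exposure condition, it survives to level $t+j$.

It has $b^m\ge k$ extensions at level $t+j+m$, each of cost at most $c(u)+\Lambda$. Either they all survive, or a prefix of one is pruned. In both cases, some beam at a level in $(t+j,\,t+j+m]$ has cutoff at most $c(u)+\Lambda$. By the second condition, all members of that beam extend $u$. ∎

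**Lemma 6.2.** *For each $k$ and $\eta>0$, there are $j,J\ge1$ such that each level $t\ge J+2m$ has both of the following properties with probability at least $1-\eta$:*

1. *No extension of a member of $B_t$ to length $t+j$ has cost at most $z_t+\Lambda$.*
2. *All members of $B_t$ share their prefix of length $t-J$.*

*Proof.* Let $v$ be the first member of $B_{t-m}$, and let $Y$ be the largest cost added by an $m$-token continuation of $v$. The law of $Y$ does not depend on $t$. As in Lemma 6.1, some cutoff at a level in $(t-m,t]$ is at most $c(v)+Y$. So $z_t\le c(v)+Y+m\ln b$, while all members of $B_t$ have cost at least $c(v)$. By (2), for any $y$, property 1 fails with probability at most
$$\Pr(Y>y)+k\,e^{\beta_*(y+m\ln b+\Lambda-\gamma j)}.$$
This is at most $\eta/2$ if we take $y$ large and then $j$ large.

For property 2, fix an integer $j_0>\Lambda/C_0$. The first member of a beam is $j_0$-exposed if all token costs in the next $j_0$ levels below the other members are at least $C_0$. Given any history, it is therefore both $j_0$-exposed and $j_0$-strong with probability at least some $\pi'(k)>0$.

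By Lemma 6.1, property 2 holds if this happens at the start of any block of $j_0+m$ levels lying between $t-J$ and $t$. Take $J$ to span enough disjoint blocks that all fail with probability at most $\eta/2$. ∎

**Theorem 6.3.** *Fix a log-concave random model and $\varepsilon\in(0,1)$. There is $k_0$ such that, for every $k\ge k_0$ and every $n\ge n_0(k,\varepsilon)$, the following holds. For any decoder, including one designed for this law, the probability that it returns $y^*$ using at most $(1-\varepsilon)nk$ calls is at most $\varepsilon$.*

*Proof.* By fixing its random choices, we may assume that the decoder is deterministic.

Apply Lemmas 5.4 and 5.5 with $x=\gamma n-\sqrt n$ and with $\gamma\varepsilon/64$ in place of $\varepsilon$. For fixed $k$, the cutoff $z_m$ is almost surely finite. By (3) and Markov's inequality, for large $k$ and then large $n$, we have $W\le\varepsilon n/8$ with probability at least $1-\varepsilon/4$.

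Take $j$ and $J$ from Lemma 6.2 with $\eta=\varepsilon^2/32$. With probability at least $1-\varepsilon/4$, at most $\varepsilon n/8$ levels in $[J+2m,n)$ lack one of its two properties.

Call a level $t\in[J+2m,\ n-j-m]$ *good* if it is firm and has both properties. For large $n$, with probability at least $1-\varepsilon/2$, at least $(1-\varepsilon/2)n$ levels are good.

Every beam member at a good level $t$ is $j$-exposed. Indeed, extensions of $B_t$ with cost at most $z_t+\varepsilon_0$ lie strictly below all later cutoffs. They therefore all survive, and there are fewer than $k$ of them at each level. The second exposure condition follows from property 1. By property 2, the prefix of length $t-J$ of each member is also a prefix of $y^*$, so it is called whenever the decoder returns $y^*$.

Say that $u$ is *missed* if $J\le|u|\le n-j-m$ and:

- $u$ is $j$-exposed;
- $u$ is not called;
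- the prefix of $u$ of length $|u|-J$ is called.

If $(1-\varepsilon/2)n$ levels are good and the decoder succeeds within its budget, then at least $\varepsilon nk/2$ hypotheses are missed.

A run that does not call $u$ sees none of the distributions at $u$ or its extensions. So being missed is independent of being $j$-strong. By Lemma 6.1, a missed $j$-strong hypothesis is a prefix of $y^*$. The called prefixes of $y^*$ form an initial segment, so at most $J$ prefixes of $y^*$ are missed. Therefore
$$\pi_j\,\mathbb E\,\#\{\text{missed }u\}=\mathbb E\,\#\{\text{missed and $j$-strong }u\}\le J .$$
By Markov's inequality, the decoder succeeds within its budget with probability at most $\varepsilon/2+2J/(\pi_j\varepsilon nk)$. This is at most $\varepsilon$ for large $n$. ∎

## 7 Related Work

The closest work is that of Meister et al. (2020), who introduce best-first beam search, prove that it preserves the output without extra calls, and measure its savings. Huang et al. (2017) earlier gave a stopping rule that certifies the best completed hypothesis. Neither paper gives a lower bound over all decoders. He et al. (2026) bound the sample complexity of beam search when token probabilities must be estimated. Our decoders receive exact probabilities.

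Theorem 3.3 adapts the adversary argument of Dechter and Pearl (1985) for A\*, and we regard it as a preliminary. Counting leaves by their probability, as in Theorem 3.4, is familiar from Tunstall (1967). Karp and Pearl (1983) and Pemantle (2009) study the cost of finding optimal or nearly optimal paths in random trees. We know of no earlier asymptotic evaluation of the calls needed to reproduce beam search.

Beam search on a random model is a branching random walk with selection (Brunet and Derrida, 1997). Bérard and Gouéré (2010) determine the long-run speed of such a process, which does not by itself bound $N$.

The stretching lemma goes back to Kolmogorov, Petrovskii and Piskunov (1937). Our proof of Lemma 5.3 uses the standard sign-change property of log-concave kernels (Karlin, 1968). Bachmann (2000) also exploits log-concavity for branching random walks. The deterministic speed estimate in Lemma 5.4 is in the spirit of Weinberger (1982).

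Berestycki and Tough (2024) combine stretching with a bound on average speed to identify the stationary limit of branching Brownian motion with selection. Section 5.2 borrows this idea. It does not cover part 2 of Theorem 5.6, where the cutoff moves more slowly than $\gamma$. That regime rests on Lemma 5.2.

## 8 Conclusion

We have bounded the number of calls needed to reproduce beam search in terms of the surprisal of its output. On every locally normalized model, surprisal beyond $\ln k$ forces calls in proportion to $k$. On log-concave random models, the optimal speed-up has an explicit limit, which diverges at $S=\ln k$ and equals 1 for long outputs.

These results count calls and say nothing about batching or latency. We do not claim that trained models satisfy Definition 4.1. Two questions remain open here: whether Theorem 5.6 holds without log-concavity, and how small $n_0(k,\varepsilon)$ can be in Theorem 6.3.
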